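\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IncSolve}{\textsc{IncSolve}}
\newcommand{\Step}{\textsc{Step}}
\newcommand{\dist}{\operatorname{dist}}

\title{Incrementally Solving Integer Octagons with Polynomially Bounded Constants in Almost-Linear Total Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An octagonal constraint has the form $\pm x_i\pm x_j\le d$. When $m$ such constraints over $n$ integer variables arrive one at a time, the established ways of checking satisfiability take $O(n^2)$ or $O(m+n\log n)$ time per constraint. We show that, for integer constants bounded by a polynomial in $m$, the whole sequence can be checked online in deterministic time $m^{1+o(1)}$. This is optimal up to the $o(1)$. The algorithm also maintains the equalities entailed over the rationals. For any $k$ variables, it returns in $k^3m^{o(1)}$ amortised time values that extend to a solution. It stores neither a closed matrix nor a solution, but a circulation, which it updates with the minimum-ratio cycle data structure of Chen et al. It does not support retraction or compute tightest bounds.
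\end{abstract}

\section{Introduction}

An incremental algorithm is often only as fast as the object it remembers is cheap to repair. For octagons \cite{mine}, two such objects have been in use for many years. One is the closed difference bound matrix (DBM). Chawdhary, Robbins and King \cite{crk} restore its closure after a new constraint in a single quadratic pass, over the integers as well as the rationals. The other is a single rational solution, which Schutt and Stuckey \cite{ss} repair and test for integrality in $O(m+n\log n)$ time. Here $n$ is the number of variables and $m$ the number of constraints. A new constraint can change most of either object. For $m$ constraints the totals are $O(mn^2)$ and $O(m^2+mn\log n)$, which are both quartic in $n$ on dense systems.

Many clients ask for much less than a DBM. A symbolic executor needs to know when its path condition becomes unsatisfiable. A theory solver, one of the uses suggested in \cite{crk}, must also pass entailed equalities to other solvers and supply values for a few shared variables. The next constraint depends on these answers, so the sequence cannot be processed offline. We ask what these services cost, and show that for polynomially bounded integer constants they cost little more than reading the constraints.

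For rational satisfiability alone this is known. It is the detection of a negative cycle, which the incremental minimum-cost flow algorithm of Chen et al.\ \cite{cklmp} performs in almost-linear time. Integer satisfiability depends on the cycles of weight exactly zero, because these can pin a variable to a half-integer. Such cycles may appear $\Theta(n)$ times without causing a conflict, so detecting the first is not enough. The classical way to find them is through an exact solution or exact distances, and neither is available to us.

Our algorithm keeps a circulation near a stationary point of a convex function. Two things can be read from it. The arcs on cycles of weight zero are exactly those that carry a large flow. Furthermore, the flow determines a point well inside the octagon, relative to its affine hull. We never compute this point, but we can measure any few of its coordinates accurately enough to round them to part of an integer solution.

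\subsection{Contributions}

Throughout, a bound $m\ge2$ on the number of constraints is given in advance, and $n\le 2m$. Constants are integers of magnitude at most $m^\kappa$ for a fixed $\kappa$. Each variable is declared to be an integer or a rational. Under these assumptions we obtain the following.
\begin{itemize}
\item Satisfiability is decided after every insertion, deterministically, in $m^{1+o(1)}$ total time. The affine hull of the rational solutions is maintained within the same bound (Theorem~\ref{thm:main}). When $m=\Theta(n^2)$, the whole sequence thus costs about as much as one incremental closure.
\item At any time, values for any $k$ variables that extend to a solution are found in $k^3m^{o(1)}$ amortised time (Theorem~\ref{thm:witness}). A special case is the topological ordering of $k$ chosen vertices of a growing acyclic graph.
\item Over the rationals, conjunctions of octagonal constraints, disequalities and equations between uninterpreted function terms are decided in almost-linear time (Theorem~\ref{thm:uf}).
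\end{itemize}
We do not maintain the entries of the closed DBM. Doing so at $m^{o(1)}$ per insertion and look-up would give the min-plus product of two $n\times n$ matrices with polynomially bounded entries in $n^{2+o(1)}$ time.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets out the background, including the one data structure that we import. Section~\ref{sec:inc} presents the algorithm, Section~\ref{sec:partial} extracts partial solutions and Section~\ref{sec:uf} adds uninterpreted functions. Section~\ref{sec:conc} concludes. Lemma~\ref{lem:centre}, on which all three results rest, is proved where it is stated. The other proofs are in the appendix.

\section{Related Work}\label{sec:related}

Integer octagonal constraints, also called UTVPI constraints, were shown to be tractable by Jaffar et al.\ \cite{jmsy}, and Harvey and Stuckey \cite{hs} gave a quadratic incremental solver. Min\'e \cite{mine} developed the abstract domain and its DBM representation. Bagnara et al.\ \cite{bhz} obtained tight closure in cubic time, and \cite{crk} gives quadratic incremental and in-place versions of closure, strong closure and tight closure.

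A second line of work avoids closure. Lahiri and Musuvathi \cite{lm} decide integer satisfiability in $O(mn)$ time, using a rational solution and the strongly connected components of the constraints that it satisfies with equality. They generate equalities for difference constraints in the same way \cite{lm2}. Cotton and Maler \cite{cm} repair a solution of a difference system with Dijkstra's algorithm, a method that remains the basis of recent propagators \cite{kdss}. Schutt and Stuckey \cite{ss} extend it to integer octagons. Rerunning a near-linear shortest path algorithm \cite{bnw} after each insertion likewise gives a total of about $m^2$. We know of no published almost-linear bound for the online integer problem. The criterion for integer satisfiability that we use is the known one \cite{lm,bhz}, and rounding rational solutions of such systems is also an old idea \cite{ssb}.

Our techniques come from network flow. Chen et al.\ \cite{cklpps} compute minimum-cost flows by many small steps along approximate minimum-ratio cycles. Van den Brand, Liu and Sidford \cite{bls} observed that this method tolerates edge insertions. The data structure of \cite{cklmp} then gave almost-linear incremental algorithms for thresholded minimum-cost flow and for strongly connected components. The latter algorithm recognises an edge on a cycle by its large flow, and Section~\ref{sec:inc} carries that idea over to cycles of weight zero in a graph with weights of both signs. Liu \cite{liu} uses the same data structure with a modified interior point method to maintain approximate single-source distances for positive weights. We have not seen the extraction of exact partial solutions (Section~\ref{sec:partial}) in this literature.

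\section{Preliminaries}\label{sec:prelim}

\subsection{Octagons and their Graphs}

Following \cite{mine}, put $x'_{2i}=x_i$ and $x'_{2i+1}=-x_i$. Let $N=2n$ and $V=\{0,\dots,N-1\}$, and let $\bar u$ be the index for which $x'_{\bar u}=-x'_u$. Every nontrivial octagonal constraint can be written $x'_u-x'_v\le c$ with $u\ne v$ and $c\in\Z$. In particular, $x_i\le d$ becomes $x'_{2i}-x'_{2i+1}\le2d$. The constraint contributes to a directed multigraph $G$ on $V$ an arc $e=(u,v)$ and its \emph{mirror} $\bar e=(\bar v,\bar u)$, with weights $c_e=c_{\bar e}=c$. Let $W\ge 1$ bound the magnitudes of the weights and $M$ the number of arcs. Cycles are simple, and directed unless stated otherwise.

A \emph{rational solution} satisfies the constraints. A \emph{solution} also gives integer values to the integer variables. For a \emph{potential} $\pi:V\to\R$, the \emph{slack} of $e=(u,v)$ is
\[
r_e(\pi)=c_e-(\pi_u-\pi_v).
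\]
The potential is \emph{feasible} if no slack is negative. Around a cycle the slacks sum to the weight of the cycle. The \emph{symmetrisation} of $\pi$ is $\xi_u=(\pi_u-\pi_{\bar u})/2$. It is an assignment to the variables, and
\begin{equation}\label{eq:sym}
r_e(\xi)=\bigl(r_e(\pi)+r_{\bar e}(\pi)\bigr)/2 .
\end{equation}

\subsection{Rigid Arcs}

\begin{definition}[Rigidity]
Suppose $G$ has no negative cycle. An arc is \emph{rigid} if it lies on a cycle of weight zero. A \emph{class} is a connected component of the graph on $V$ formed by the rigid arcs. A vertex $u$, and its variable, are \emph{fixed} if $u$ and $\bar u$ are in the same class, and \emph{free} otherwise.
\end{definition}

The next three lemmas are standard. We prove them in the form that we need.

\begin{lemma}\label{lem:slack}
Suppose $G$ has no negative cycle. Then the mirror of a rigid arc is rigid, and rigid arcs have slack zero under every feasible potential. There is a feasible potential whose slacks are all at most $3NW$. For any one non-rigid arc $e$, it can be chosen so that $r_e\ge1$.
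\end{lemma}

Hence, for $u$ and $v$ in one class, $\pi_u-\pi_v$ is the same integer under every feasible potential. We call it the \emph{offset} $o(u,v)$. It is the signed sum of the weights along any undirected path of rigid arcs from $u$ to $v$.

\begin{lemma}\label{lem:hull}
A rational solution exists iff $G$ has no negative cycle. In that case the affine hull of the rational solutions is defined by the equations $x'_u-x'_v=o(u,v)$ within classes, and non-rigid arcs have positive slack in the relative interior. A fixed vertex has the value $o(u,\bar u)/2$. The classes of free vertices come in mirror pairs, each pair contributing one independent parameter.
\end{lemma}

In particular, $x'_u-x'_v$ is constant on the rational solutions iff $u$ and $v$ are in one class or are both fixed. Let $\rho(t)=t$ for $t\in\Z+\frac12$, and let $\rho(t)$ be the integer nearest to $t$ otherwise.

\begin{lemma}\label{lem:round}
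Applying $\rho$ to every coordinate of a rational solution gives a rational solution. A solution exists iff $G$ has no negative cycle and no integer variable is fixed at a value in $\Z+\frac12$.
\end{lemma}

The last condition is the one that \textsc{CheckZConsistent} of \cite{crk} tests on a tightened DBM.

\begin{example}
Add $x+y\le1$, $-x-y\le-1$, $x-y\le0$ and $y-x\le0$ in turn. The second constraint creates the classes $\{x,-y\}$ and $\{-x,y\}$, and the third leaves them alone. The fourth merges them, which fixes $x$ at $\frac12$. There is never a negative cycle, yet the final system has no integer solution.
\end{example}

It is convenient for $G$ to be connected as an undirected graph. We therefore begin by adding $x'_u-x'_0\le H$ for every $u\ne0$, where $H=2N\lceil m^\kappa\rceil$. Every cycle through one of these arcs has positive weight. Negative cycles and rigid arcs are thus unaffected, and so, by the lemmas, are satisfiability and the affine hull. From now on $W=H$ and $M=2m+2N$.

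\subsection{Minimum-Ratio Cycles}

Consider a multigraph whose edges have an orientation, a \emph{length} $\ell_e>0$ and a \emph{gradient} $g_e$. A \emph{circulation} $\Delta$ assigns a real number of either sign to each edge, with inflow equal to outflow at every vertex. Put
\[
\|\Delta\|=\sum_e\ell_e|\Delta_e|,\qquad
\tau=\max_{\Delta\ne0}\frac{|g\cdot\Delta|}{\|\Delta\|},
\]
with $\tau=0$ for a forest. Otherwise the maximum is attained on an undirected cycle, since every circulation is a sum of such cycles without cancellation.

We import the dynamic minimum-ratio cycle data structure of \cite{cklmp} and the solver built on it. We state the solver with quality parameter $q$, accuracy $\varepsilon$ and step size $q\varepsilon$. The model of computation is theirs, with numbers of polylogarithmically many bits.

\begin{theorem}[Chen, Kyng, Liu, Meierhans and Probst Gutenberg \cite{cklmp}]\label{thm:mrc}
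Consider multigraphs with $O(m)$ vertices and edges in which $|g_e|$, $\ell_e$ and $1/\ell_e$ are bounded by a fixed polynomial in $m$. For some $\gamma=m^{o(1)}$ there are deterministic data structures of the following two kinds, each of which performs $T$ operations in total time $(m+T)m^{o(1)}$.
\begin{enumerate}
\item[(a)] The \emph{estimator} supports insertions and deletions of edges. It maintains a cycle of approximately extremal ratio, and so a number $\tilde\tau$ with $\tau/\gamma\le\tilde\tau\le\tau$.
\item[(b)] The \emph{solver} has parameters $q,\varepsilon\in(0,1)$ with polynomially bounded reciprocals, and holds a circulation $f$ implicitly. It supports inserting an edge with $f_e=0$, updating the length and gradient of an edge, and an operation \Step. A call of \Step\ has one of two outcomes.
\begin{itemize}
\item It \emph{fails}, which guarantees that $\tau\le\gamma q$.
\item It \emph{succeeds}, and adds to $f$ a circulation $\Delta$ with $g\cdot\Delta\le-q\varepsilon$ and $\|\Delta\|\le\varepsilon$. It then reports some edges together with their flows. On every other edge, $f_e$ is within $\varepsilon/\ell_e$ of its value when $e$ was last reported or inserted.
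\end{itemize}
\end{enumerate}
\end{theorem}

Increasing $\gamma$ if necessary, we take it to be a power of two.

\subsection{High-level Overview}

By Lemmas~\ref{lem:hull} and~\ref{lem:round}, it suffices to detect a negative cycle and to announce each arc when it becomes rigid. The classes are then kept as lists, in which each vertex records a representative and its offset from that representative. A merge relabels the smaller class. Each class also lists its members that are not yet known to be fixed. After the merges caused by a constraint, we test each class that has changed by looking up the mirror of one member. If the class is fixed, the members on that list receive their values and are checked for integrality. This bookkeeping takes constant time per announcement plus $O(N\log N)$ overall.

\section{Incremental Satisfiability}\label{sec:inc}

\subsection{Classical Incremental Satisfiability}

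Given a feasible potential, the rigid arcs are the arcs of slack zero that lie within a strongly connected component of such arcs \cite{lm}. One might hope to pass the arcs of slack zero to an incremental algorithm for components. However, repairing the potential can move $\Theta(n)$ of its values, and arcs then leave the set of slack zero as well as enter it. Only the rigid arcs grow monotonically, so we need to see them without an exact potential.

\subsection{Improved Incremental Satisfiability}

Imagine that each arc earns a diminishing reward for its flow, and pays $c_e$ for each unit. On a cycle of positive weight the payment soon outweighs the reward. On a cycle of weight zero the flow is free, and it grows until the reward has all but vanished. On a negative cycle it grows for ever.

To make this precise, put $\delta=1/(3NWM)$. For $y>0$ define
\[
\psi(y)=\ln\Bigl(1+\frac Uy\Bigr)+\frac\delta y,
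\qquad
\lambda(y)=\frac1y+\frac\delta{y^2}+\frac1U,
\]
where the integers $A$ and $U$ satisfy
\[
U=64N^2A,\qquad A\ge M\psi(\delta)+1 .
\]
Since $\psi(\delta)=\ln(1+U/\delta)+1$, we can take $A=O(m\log m)$. We work with circulations $f$ on $G$ for which every $y_e=f_e+\delta$ is positive, and we decrease
\[
\Phi(f)=c\cdot f+\sum_e\psi(y_e).
\]
The shift by $\delta$ lets a new arc start with no flow. The parameter $U$ bounds the reward, and the term $\delta/y$ keeps the lengths polynomially bounded. The solver is run with the parameters $q$ and $\varepsilon$ given by
\[
\theta=\frac1{768\gamma^2},\qquad q=\frac\theta\gamma,\qquad \varepsilon=\frac q{30}.
\]

A step can alter the flow on many arcs, so lengths and gradients are recomputed lazily. Each arc has a \emph{snapshot} $z_e$, which is an earlier value of $y_e$. Its length and gradient are rounded numbers of $O(\log m)$ bits that satisfy
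\begin{equation}\label{eq:stored}
\lambda(z_e)\le\ell_e\le2\lambda(z_e),\qquad
|g_e-c_e-\psi'(z_e)|\le\varepsilon\ell_e .
\end{equation}
Figure~\ref{fig:alg} lists the algorithm. The counter $s$ starts at zero and is never reset. The connecting constraints are added first, by the same function. Once \emph{false} has been returned, all later calls return it immediately.

\begin{figure}[t]
\begin{algorithmic}[1]
\Function{IncSolve}{$x'_u-x'_v\le c$}
  \For{$e$ in $(u,v),(\bar v,\bar u)$}
    \State $c_e\gets c$; $z_e\gets\delta$; insert $e$ with $\ell_e,g_e$ as in (\ref{eq:stored})
  \EndFor
  \State $R\gets\emptyset$
  \While{\Step\ succeeds}
    \State $s\gets s+1$
    \State \textbf{if} $s>A/\varepsilon^2$ \textbf{then return} \emph{false}
    \For{each reported arc $e$ with $\ell_e|y_e-z_e|>\varepsilon$}
      \State $z_e\gets y_e$; update $\ell_e,g_e$ as in (\ref{eq:stored}) \Comment{a refresh}
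      \State \textbf{if} $z_e>A$ \textbf{then} add $e$ to $R$
    \EndFor
  \EndWhile
  \State merge classes along the arcs of $R$
  \State \textbf{if} an integer variable is now fixed in $\Z+\frac12$ \textbf{then return} \emph{false}
  \State \Return \emph{true}
\EndFunction
\end{algorithmic}
\caption{Incremental satisfiability}\label{fig:alg}
\end{figure}

\subsection{Properties of the Circulation}

The first lemma says that every successful step makes progress, whether or not the system is satisfiable.

\begin{lemma}\label{lem:descent}
Throughout the run every $y_e$ is positive, and after $s$ successful steps
\[
\Phi(f)\le A-1-s\varepsilon^2 .
\]
There have been at most $s$ refreshes. The numbers $|g_e|$, $\ell_e$ and $1/\ell_e$ are polynomially bounded in $m$.
\end{lemma}

Without a negative cycle, this bound limits both the number of steps and the flow that can be paid for.

\begin{lemma}\label{lem:small}
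At any time when $G$ has no negative cycle, $s\le A/\varepsilon^2$ and every non-rigid arc has $z_e\le A$.
\end{lemma}

When no step is found, there is a potential that is almost feasible and has room to move across every long arc. We call it the \emph{centre}.

\begin{lemma}\label{lem:centre}
Suppose \Step\ has just failed. Then there is a potential $\pi$ such that, for every arc $e=(u,v)$,
\begin{equation}\label{eq:centre}
|g_e-(\pi_u-\pi_v)|\le\theta\ell_e
\qquad\text{and}\qquad
r_e(\pi)\ge\frac{\ell_e}4-\frac2U .
\end{equation}
Moreover, $G$ has no negative cycle and every rigid arc has $z_e>A$.
\end{lemma}

\begin{proof}
The first condition in (\ref{eq:centre}) is a system of difference constraints on $\pi$. A negative cycle in that system would give a circulation with $g\cdot\Delta+\theta\|\Delta\|<0$, contrary to $\tau\le\gamma q=\theta$. So $\pi$ exists.

Differentiation gives
\[
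-\psi'(y)=\frac1y-\frac1{y+U}+\frac\delta{y^2}\ge\lambda(y)-\frac2U .
\]
By (\ref{eq:stored}), and since $\theta+\varepsilon\le1/4$,
\[
r_e(\pi)\ge c_e-g_e-\theta\ell_e
\ge-\psi'(z_e)-(\theta+\varepsilon)\ell_e
\ge\frac{\ell_e}2-\frac2U-\frac{\ell_e}4 .
\]
This is the second condition. Summing it over a cycle $C$ gives
\[
\sum_{e\in C}c_e\ \ge\ \frac14\sum_{e\in C}\ell_e-\frac{2N}U\ >\ -1 .
\]
The weight of $C$ is an integer, so it is not negative. If it is zero, then every $e\in C$ has $1/z_e\le\ell_e\le8N/U$, and therefore $z_e\ge8NA>A$.
\end{proof}

Together, the last two lemmas show that a single threshold separates the rigid arcs from the others.

\begin{theorem}[Correctness and cost of \IncSolve]\label{thm:main}
Fix $\kappa$ and let $m$ be given. Suppose at most $m$ octagonal constraints, with integer constants of magnitude at most $m^\kappa$, are added one at a time over at most $2m$ integer or rational variables. Then each call of \IncSolve\ returns true iff the constraints added so far have a solution. When it returns true, the classes, offsets and fixed values are correct, and hence describe the affine hull of the rational solutions. The algorithm is deterministic and takes $m^{1+o(1)}$ time in total.
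\end{theorem}

\section{Partial Solutions}\label{sec:partial}

A tightly closed DBM allows values to be chosen for a few variables without looking at the rest. We now recover this ability without the DBM. Suppose \IncSolve\ has just returned true, and let $\pi$ be a centre. Write $\dist(u,v)$ for the \emph{undirected} distance in $G$ under the lengths $\ell_e$.

By (\ref{eq:centre}), the centre can be disturbed across each arc by a constant fraction of the length of that arc. We therefore need $\pi_u-\pi_v$ only to within a fraction of $\dist(u,v)$. To measure it, we keep an estimator on a copy of $G$ with the same lengths and gradients. We insert a short temporary edge from $u$ to $v$, whose gradient is a guess at $\pi_u-\pi_v$. A bad guess creates a cycle of large ratio, which the estimator notices.

\begin{lemma}\label{lem:probe}
For $u\ne v$, numbers $t_{uv}$ and $L_{uv}$ with
\[
|t_{uv}-(\pi_u-\pi_v)|\le L_{uv}\le\dist(u,v)/16
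\]
can be found with $O(\gamma\log m)$ operations on the estimator.
\end{lemma}

Given $k$ variables, let $Q$ be the set of their $2k$ vertices, and proceed as follows.
\begin{enumerate}
\item Compute $t_{uv}$ and $L_{uv}$ for all distinct $u,v\in Q$.
\item By Bellman--Ford, find numbers $a_u$ for $u\in Q$ with $|a_u-a_v-t_{uv}|\le L_{uv}$ for all such pairs. Put $\xi_u=(a_u-a_{\bar u})/2$.
\item Give each fixed vertex of $Q$ its value. For each mirror pair of free classes that meets $Q$, choose one member $u\in Q$. Give it the value $\xi_u$, or $\xi_u+1/U$ if $\xi_u\in\Z+\frac12$. Derive the values of the other members in $Q$ from offsets and negation.
\item Apply $\rho$ to these values and return them.
\end{enumerate}

\begin{theorem}[Correctness of partial solutions]\label{thm:witness}
Under the assumptions of Theorem~\ref{thm:main}, the values returned extend to a solution of the current system. A run that includes queries of sizes $k_1,k_2,\dots$ takes total time $(m+\sum_jk_j^3)\,m^{o(1)}$.
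\end{theorem}

Each answer is exact, although the measurements are not. Separate queries may be answered from different solutions.

\begin{corollary}\label{cor:top}
Suppose a directed graph on at most $2m$ vertices receives at most $m$ edges and stays acyclic. With $m^{1+o(1)}$ total update time, any $k$ vertices can be listed, in $k^3m^{o(1)}$ amortised time, in an order that extends to a topological order of the current graph.
\end{corollary}

\section{Uninterpreted Functions}\label{sec:uf}

The combination method of Nelson and Oppen \cite{no} feeds entailed equalities back as new constraints. It therefore needs an online solver even when the formula is known in advance. We treat a slightly larger fragment in the style of \cite{jb}. An \emph{octagonal Horn clause} has the form $E_1\wedge\dots\wedge E_r\to C$ with $r\ge0$. Each $E_i$ is an equation $x'_u-x'_v=d$, and $C$ is \emph{false} or an octagonal inequality, which may be strict. Equations, disequalities and plain constraints can all be expressed in this way.

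\begin{theorem}\label{thm:uf}
Consider a conjunction, with $m$ symbols, of octagonal Horn clauses and equations $x=h(x_1,\dots,x_r)$, where the symbols $h$ are uninterpreted functions. If all variables are rational and the constants are integers polynomially bounded in $m$, then satisfiability can be decided deterministically in time $m^{1+o(1)}$.
\end{theorem}

The restriction to rational variables matters, because integer bounds and disequalities already express graph colouring.

\section{Concluding Discussion}\label{sec:conc}

Incremental closure answers every octagonal question about a growing system, at a quadratic price per constraint. For polynomially bounded integer constants, three of these questions have a subpolynomial amortised price: whether there is a solution, which equalities hold over the rationals, and what values a constant number of chosen variables can jointly be given.

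The result is asymptotic. The factor $m^{o(1)}$ in Theorem~\ref{thm:mrc} is very large, and we have not implemented the algorithm. It does use that theorem only through its interface, so a simpler data structure for minimum-ratio cycles could be substituted directly. Three problems remain open here: constants of unrestricted size, the retraction of constraints on backtracking, and answering separate queries from one common solution.

\appendix
\section{Proof Appendix}

\subsection{Proofs for Rigid Arcs}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
The mirrors of the arcs of a cycle form a cycle of the same weight. On a cycle of weight zero the slacks of a feasible potential are non-negative and sum to zero, so they all vanish.

Let $e$ be non-rigid. Every cycle through $e$ has weight at least $1$, so lowering $c_e$ by $1$ creates no negative cycle. In the modified graph, let $\pi_u$ be the least weight of a path starting at $u$, the empty path included. Then $\pi$ is feasible for the modified weights, and $-N(W+1)\le\pi_u\le0$. Under the original weights $r_e(\pi)\ge1$, and every slack is at most $W+N(W+1)\le3NW$. If no arc is specified, omit the modification.
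\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
A rational solution is a feasible potential, which excludes a negative cycle. Conversely, by (\ref{eq:sym}) the symmetrisation of a rational feasible potential is a rational solution. Average the potentials that Lemma~\ref{lem:slack} provides for the non-rigid arcs, and symmetrise. In the resulting solution every non-rigid arc has positive slack. The implicit equalities of the polyhedron are therefore exactly the rigid arcs, which gives the claims about the affine hull and the relative interior.

The map $u\mapsto\bar u$ permutes the classes, and $o(\bar u,\bar v)=-o(u,v)$. In a class that is its own mirror, $2x'_u=x'_u-x'_{\bar u}=o(u,\bar u)$. In any other class, an arbitrary value for one member extends in exactly one way to the class and its mirror. No equation links different mirror pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
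The function $\rho$ is odd and non-decreasing, and $\rho(t+c)=\rho(t)+c$ for $c\in\Z$. It therefore preserves both $x'_{\bar u}=-x'_u$ and $x'_u\le x'_v+c$.

The stated condition is clearly necessary. Suppose it holds, and take a rational point in the relative interior. By Lemma~\ref{lem:hull} we can perturb its parameters so that no free variable lies in $\Z+\frac12$. Now apply $\rho$. The free variables become integers. The fixed variables lie in $\frac12\Z$ and are unchanged, and those declared integer are integral by assumption.
\end{proof}

\subsection{Proofs for Incremental Satisfiability}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
First observe that
\[
0<\psi''(y)=\frac1{y^2}-\frac1{(y+U)^2}+\frac{2\delta}{y^3}\le\lambda(y)^2 .
\]
Suppose $\ell_e|y-z_e|\le3\varepsilon$. Since $\ell_e\ge1/z_e$, we have $|y-z_e|\le z_e/4$, and so $y>0$. Between $y$ and $z_e$ the function $\lambda$ is at most $\frac{16}9\lambda(z_e)\le2\ell_e$. Hence $|\psi'(y)-\psi'(z_e)|\le4\ell_e^2|y-z_e|\le12\varepsilon\ell_e$, and (\ref{eq:stored}) gives
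\begin{equation}\label{eq:grad}
|c_e+\psi'(y)-g_e|\le13\varepsilon\ell_e .
\end{equation}

Just after an arc is inserted, or reported and processed, it satisfies $\ell_e|y_e-z_e|\le\varepsilon$. Its snapshot and length then stay the same until it is next reported. By Theorem~\ref{thm:mrc}(b), every arc thus satisfies $\ell_e|y_e-z_e|\le2\varepsilon$ whenever \Step\ is called.

A successful step has $\ell_e|\Delta_e|\le\|\Delta\|\le\varepsilon$. So along the whole segment from $f$ to $f+\Delta$, every $y_e$ is positive and (\ref{eq:grad}) applies. Integrating along the segment,
\[
\Phi(f+\Delta)-\Phi(f)\le g\cdot\Delta+13\varepsilon\|\Delta\|
\le-30\varepsilon^2+13\varepsilon^2\le-\varepsilon^2 .
\]
Initially $\Phi=0$, and each of the at most $M$ insertions adds $\psi(\delta)$. As $M\psi(\delta)\le A-1$, the bound on $\Phi$ follows.

An arc is refreshed only when the quantities $\ell_e|\Delta_e|$ since its previous snapshot sum to more than $\varepsilon$. Over all arcs and steps these quantities sum to at most $s\varepsilon$. So there are at most $s$ refreshes.

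Finally, $\ell_e\ge1/U$ gives $|f_e|\le sU$, and $s\le A/\varepsilon^2+1$ by the test in the loop. Since $\psi$ is positive,
\[
\delta/y_e\le\psi(y_e)\le\Phi(f)-c\cdot f\le A+MWsU .
\]
Thus $1/y_e$ is polynomially bounded at all times, and so are $\ell_e$ and $|g_e|$. This polynomial does not depend on the one in Theorem~\ref{thm:mrc}, because $1/\varepsilon=m^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $r$ be the slacks of a feasible potential from Lemma~\ref{lem:slack}, so that $\delta\sum_er_e\le1$. Because $f$ is a circulation, $c\cdot f=r\cdot f$. By Lemma~\ref{lem:descent},
\[
0\le\sum_er_ey_e=c\cdot f+\delta\sum_er_e\le\Phi(f)+1\le A-s\varepsilon^2 .
\]
This bounds $s$. For a non-rigid arc $e$, choose the potential with $r_e\ge1$ to obtain $y_e\le A$. The graph only grows, so when the snapshot of $e$ was taken there was no negative cycle and $e$ was not rigid. Hence $z_e\le A$ too.
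\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $s$ exceeds $A/\varepsilon^2$, then $G$ has a negative cycle by Lemma~\ref{lem:small}, and false is the right answer. Otherwise the loop ends with a failed \Step, and $G$ has no negative cycle by Lemma~\ref{lem:centre}.

In the second case, Lemma~\ref{lem:small} shows that every arc placed in $R$, in this call or an earlier one, is rigid. Conversely, every rigid arc has $z_e>A$ by Lemma~\ref{lem:centre}. As $\delta\le A$, this snapshot came from a refresh, which placed the arc in $R$. The classes, offsets and fixed values are therefore correct. Lemmas~\ref{lem:hull} and~\ref{lem:round} justify the description of the affine hull and the value returned.

There are at most $A/\varepsilon^2+1=O(\gamma^6m\log m)$ successful steps, and no more refreshes than that. There are $O(m)$ insertions and failed steps. By Lemma~\ref{lem:descent}, Theorem~\ref{thm:mrc} applies, so the solver takes $m^{1+o(1)}$ time. This also bounds the number of reported arcs. Maintaining the classes takes constant time per refresh plus $O(N\log N)$.
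\end{proof}

\subsection{Proofs for Partial Solutions}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Put $p=\pi_u-\pi_v$ and $d=\dist(u,v)$. The graph is connected, so (\ref{eq:centre}) and Lemma~\ref{lem:descent} provide a known polynomially bounded power of two $P$ with $|p|\le P$ and $1/U\le d\le P$.

A \emph{probe at $t$} inserts an edge $(u,v)$ of length $1/U$ and gradient $t$, reads the estimate $\tilde\tau(t)$, and deletes the edge. Let $\tau(t)$ be the true ratio while the edge is present. Put $d'=d+1/U$, so that $d\le d'\le2d$. We claim that
\begin{equation}\label{eq:probe}
\bigl|\,\tau(t)-|t-p|/d'\,\bigr|\le\theta .
\end{equation}
Subtracting the differences of $\pi$ from the gradients does not change $g\cdot\Delta$ for any circulation. Afterwards the new edge has gradient $t-p$, and every other edge has gradient at most $\theta\ell_e$ in magnitude. An undirected cycle that avoids the new edge has ratio at most $\theta$. One that uses it has length at least $d'$, and hence ratio at most $|t-p|/d'+\theta$. The new edge together with a shortest path has ratio at least $|t-p|/d'-\theta$. This proves (\ref{eq:probe}).

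First probe at $10P$. By (\ref{eq:probe}), and since $\theta\le P/(2d)$, we have $4P/d\le\tau(10P)\le12P/d$. So $D=12P/\tilde\tau(10P)$ satisfies $d\le D\le3\gamma d$.

Next maintain $t$ and $L$ with $|t-p|\le L$, starting from $t=0$ and $L=P$. While $L\ge16\gamma\theta D$, probe at $t+jL/(2\gamma)$ for all integers $j$ with $|j|\le2\gamma$. One of these points, say $t_0$, is within $L/(4\gamma)$ of $p$. Let $t_1$ be the point with the least estimate. Then
\[
\tau(t_1)\le\gamma\tilde\tau(t_1)\le\gamma\tilde\tau(t_0)\le\gamma\tau(t_0),
\]
and (\ref{eq:probe}) gives
\[
|t_1-p|\le\gamma|t_0-p|+(\gamma+1)\theta d'\le L/4+4\gamma\theta D\le L/2 .
\]
Replace $(t,L)$ by $(t_1,L/2)$. After $O(\log m)$ rounds the loop stops with
$L<16\gamma\theta D\le48\gamma^2\theta d=d/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
The system in step~2 is satisfied by $\pi$ restricted to $Q$, so Bellman--Ford finds a solution $a$. We extend the answer to all variables in three stages, none of which the algorithm has to carry out.

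\emph{Extension.} Put $b_u=a_u-\pi_u$ for $u\in Q$. Then $|b_u-b_v|\le2L_{uv}\le\dist(u,v)/8$. Extend $b$ to $V$ by McShane's formula \cite{mcshane},
\[
b_v=\min_{u\in Q}\bigl(b_u+\dist(u,v)/8\bigr).
\]
This agrees with $b$ on $Q$, and $|b_u-b_v|\le\ell_e/8$ for every arc $e=(u,v)$. By (\ref{eq:centre}),
\[
r_e(\pi+b)\ge\ell_e/8-2/U .
\]
Let $\xi$ be the symmetrisation of $\pi+b$. On $Q$ it coincides with the $\xi$ of step~2. By (\ref{eq:sym}), every slack of $\xi$ is at least $-2/U$. If $e$ is non-rigid then so is $\bar e$, and by Lemma~\ref{lem:small} both have length at least $1/A$. Hence
\begin{equation}\label{eq:room}
r_e(\xi)\ge\frac1{8A}-\frac2U\qquad\text{for every non-rigid arc }e .
\end{equation}

\emph{Moving to the affine hull.} A rigid arc lies on a cycle whose slacks sum to zero, so $|r_e(\xi)|\le2N/U$. Summing along an undirected path of rigid arcs gives
\[
|\xi_u-\xi_v-o(u,v)|\le2N^2/U
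\]
for $u$ and $v$ in one class. Define $\xi^*$ by applying step~3 to all vertices, choosing an arbitrary member in each mirror pair that misses $Q$. We may take $\pi$ to be rational, so that $\xi^*$ is rational. Each coordinate of $\xi^*$ differs from that of $\xi$ by at most $2N^2/U+1/U\le3N^2/U$. Rigid arcs have slack zero under $\xi^*$. By (\ref{eq:room}) and $U=64N^2A$, every other arc has slack at least
\[
\frac1{8A}-\frac2U-\frac{6N^2}U\ \ge\ \frac1{8A}-\frac{7N^2}U\ >\ 0 .
\]
Thus $\xi^*$ is a rational solution that extends the values of step~3.

\emph{Rounding.} Offsets are integers, so no free variable of $\xi^*$ lies in $\Z+\frac12$. The fixed integer variables are integral because \IncSolve\ returned true. By Lemma~\ref{lem:round}, $\rho(\xi^*)$ is a solution, and it extends the values returned.

As for the cost, the estimator receives the same $m^{1+o(1)}$ changes as the solver, an update being a deletion followed by an insertion. A query adds $O(k^2\gamma\log m)$ operations on the estimator and $O(k^3)$ arithmetic operations on numbers of $O(\log m)$ bits. It does not touch the solver.
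\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
Represent an edge from $i$ to $j$ by $x_i-x_j\le-1$. Sort the $k$ vertices by the values returned, breaking ties by index. Sorting all vertices in the same way, by a solution that extends these values, gives a topological order.
\end{proof}

\subsection{Proof for Uninterpreted Functions}

\begin{proof}[Proof of Theorem~\ref{thm:uf}]
Fresh symbols and variables make all functions at most binary, with linear growth. Satisfiability is preserved because the rationals admit an injective pairing function.

The \emph{name} of a vertex is its value if it is fixed, and otherwise its representative together with its offset. By Lemma~\ref{lem:hull}, the names of $u$ and $v$ tell in constant time whether $x'_u-x'_v=d$ is entailed. In particular, two variables are entailed to be equal iff they have the same name. Each vertex changes its name $O(\log m)$ times.

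Apply the following rules for as long as possible, inserting constraints with \IncSolve.
\begin{itemize}
\item When all antecedents of a clause are entailed, insert the non-strict form of its consequent, once. Mark the two arcs if the consequent is strict. Reject if it is \emph{false}.
\item When two function equations have the same symbol and the same argument names, insert the equality of their left-hand sides and discard one of the two.
\item Reject if \IncSolve\ returns false or a marked arc becomes rigid.
\end{itemize}
At most $O(m)$ constraints are inserted. After each insertion we re-examine only the antecedents and function equations that mention a renamed vertex. Each clause counts its antecedents that are not yet entailed, and the function equations are kept in a search tree keyed by symbol and argument names, as in congruence closure \cite{dst}. This takes $O(m\log^2m)$ time in addition to that of Theorem~\ref{thm:main}.

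Every inserted constraint, taken as strict if it is marked, follows from the formula. A rigid arc has slack zero in every solution. So rejection is correct.

Suppose instead that the rules are exhausted without rejection. Consider the hyperplanes of the antecedents that are not entailed, and of the equations between two variables that are not entailed. They are finite in number and none contains the affine hull, so some rational point of the relative interior avoids them all. Marked arcs have positive slack at this point by Lemma~\ref{lem:hull}. Every clause therefore has a false antecedent or a true consequent. Two applications of one symbol have equal arguments only if their arguments have the same names. In that case their left-hand sides have been equated, directly or through the equations retained in their place. The functions can thus be interpreted so that the formula holds.
\end{proof}

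\end{document}
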